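# Exact and efficient confidence intervals for Cox models under unknown censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald, debiased and bootstrap intervals for Cox regression coefficients rest on large-sample approximations. We show that the approximation can be removed without first-order loss of efficiency. We construct a randomized model-based bootstrap interval whose coverage equals the nominal level for every sample size, design, continuous baseline hazard and pattern of censoring times. If the adjustment covariates are integer-valued, this interval is asymptotically equivalent to the Wald interval. With a single continuous adjustment covariate, in contrast, every exact interval is uninformative. A second construction covers this case. Its coverage is at least nominal for every sample size, and it is efficient in sparse models with $s\log(np)=o(\sqrt n)$. For a single hazard ratio it is exact, and its endpoints are within $O_P(n^{-1}\log^2 n)$ of the Wald endpoints. The coverage guarantees hold conditionally on any variable selection made from interim data, including the Cox–Lasso with cross-validation or AIC tuning.

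**Keywords:** Bootstrap; Cox regression; Exact inference; Post-selection inference; Semiparametric efficiency.

## 1 Introduction

The partial likelihood of Cox (1972, 1975) involves neither the baseline hazard nor the censoring distribution, but its sampling distribution depends on both. Inference for one coefficient must also deal with the remaining coefficients. The standard intervals are therefore justified asymptotically (Andersen and Gill, 1982), as are their high-dimensional counterparts (Fang et al., 2017; Yu et al., 2021).

The approximation error can be large after variable selection. Schemet et al. (2026a) apply the model-based bootstrap of Hjort (1985) to the post-Lasso Cox refit. They prove first-order validity assuming consistent selection and a consistent estimator of the censoring law. In one of their simulations, nominal 90% intervals have coverage between 0.61 and 0.82, and they leave higher-order accuracy open. Schemet et al. (2026b) study re-selection within the bootstrap by simulation.

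Several approaches improve on first-order theory. Higher-order expansions, bootstrap refinements and fiducial methods remain approximate (Gu, 1992; Pierce and Bellio, 2015; Cui et al., 2024). Permutation tests are exact under equal censoring and asymptotically valid otherwise (Neuhaus, 1993). Their modifications for unequal follow-up fix the observed risk sets or impute unobserved times (Heinze et al., 2003; Wang et al., 2010). Anytime-valid methods have finite-sample guarantees but give wider intervals (ter Schure et al., 2024). The closest work is Samuelsen (2003), who develops exact inference under Type II censoring and also applies exact logistic regression to the observed risk sets. The latter treats the risk sets as fixed, although each failure changes all later ones.

We ask whether finite-sample validity and asymptotic efficiency can hold together when the censoring distribution is completely unknown. Romano and Wolf (2000) answered the analogous question for a bounded mean. For the Cox model the answer has three parts.

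1. With integer-valued adjustment covariates, including dummy-coded factors, there is an efficient interval with coverage exactly $1-\alpha$ (Theorem 3.1).
2. With a continuous adjustment covariate, no informative interval has coverage exactly $1-\alpha$ (Theorem 3.2).
3. Coverage at least $1-\alpha$ remains compatible with efficiency for general covariates, even when $p\gg n$ (Theorem 3.3).

To our knowledge, the first statement is new even for the comparison of two groups with unequal censoring.

Both constructions divide the subjects into independent groups and read the events in an order other than calendar order. They use several classical ideas: exactness through arbitrary grouping (Scheffé, 1943), exact conditional logistic inference (Hirji et al., 1987), the combination rules of adaptive trials (Fisher, 1998; Lehmacher and Wassmer, 1999; Brannath et al., 2002), and maximization over a nuisance confidence set (Berger and Boos, 1994). Our contribution is to arrange the events so that these devices apply exactly to censored data and asymptotically retain all the information.

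Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in Supporting Information A.

## 2 Methods

### 2.1 Cox regression and variable selection

Subject $i\le n$ has covariates $X_i\in\mathbb R^p$, event time $T_i$ and censoring time $C_i\le\tau$. We observe $X_i$, $W_i=T_i\wedge C_i$ and $\delta_i=1\{T_i\le C_i\}$.

To allow selection, let $A_i\in[0,\tau]$ be observed interim times. The *snapshot* $\mathcal S$ is the $\sigma$-field generated by all covariates, all $A_i$, the follow-up of each subject up to $A_i$, and any independent randomness used for tuning. The selected set $\widehat M$ may be any function of the snapshot. The choice $A_i\equiv0$ gives inference from all the data, and $A_i\in\{0,\tau\}$ gives sample splitting. Inference uses only events after the interim times, with at-risk indicators $Y_i(t)=1\{A_i<t\le W_i\}$.

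The finite-sample results use one model assumption.

**(C1)** Given $(X_i,A_i,C_i)_{i\le n}$, the $T_i$ are independent with cumulative hazards $\Lambda_0(t)\exp(X_i^\top\beta^\circ)$ on $[0,\tau]$. The function $\Lambda_0$ is continuous and $\Lambda_0(\tau)<\infty$.

The censoring times may thus be unknown constants, or may depend arbitrarily on the covariates and on each other.

Any set $G$ of subjects can be analysed on its own. Its $k$th event has a risk set $R_k\subset G$ and a *label* $i_k\in R_k$, the subject who fails. Put
$$
\pi_{ki}(\beta)=\frac{\exp(X_i^\top\beta)}{\sum_{l\in R_k}\exp(X_l^\top\beta)}\quad(i\in R_k),\qquad 
\ell_G(\beta)=\sum_k\log\pi_{ki_k}(\beta).
$$
Write $U_G=\nabla\ell_G$ and $H_G=-\nabla^2\ell_G$, and omit $G$ for the whole sample. The target is $\beta_j^\circ$, and $e_j$ is the $j$th unit vector. The other covariates are called adjustment covariates. The standard normal distribution function and density are $\Phi$ and $\phi$.

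### 2.2 Model-based bootstrap along diagonals

Arrange the events in an array, with one row per group and one column per event rank. Each diagonal contains at most one event from any group, which gives exactness. It also contains events from all stages of follow-up, which gives efficiency. Throughout, the subjects are listed in an order unrelated to their event times, as (C1) requires.

**Algorithm 1 (diagonal bootstrap).** Choose $m$ with $m^2\le n$.

1. Form $Q=\lfloor n/m\rfloor$ consecutive groups of $m$ subjects, ignoring the remainder.
2. For $d=m,\dots,Q$, let diagonal $d$ consist of the $k$th event of group $d-k+1$, for each $k\le m$ for which this event exists. Risk sets are formed within groups. Let $S_d\in\mathbb R^p$ be the sum of the covariates of the subjects failing on this diagonal.
3. For a hypothesized value $\theta$, redraw the labels on the diagonal independently with probabilities $\pi_k(\theta e_j)$. Let $S_d^*$ be the resulting sum, and let $P^*_{d,\theta}$ be its law conditional on $S^*_{d,-j}=S_{d,-j}$.
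4. With independent uniform variables $V_d$, compute
$$
Z_d(\theta)=\Phi^{-1}\big\{P^*_{d,\theta}(S^*_{dj}<S_{dj})+V_d\,P^*_{d,\theta}(S^*_{dj}=S_{dj})\big\},
$$
$$
Z^{\rm diag}(\theta)=(Q-m+1)^{-1/2}\sum_{d=m}^Q Z_d(\theta).
$$

No estimate of the baseline hazard, the censoring law or the other coefficients is needed.

### 2.3 A recursive pivot for general covariates

The second procedure gives a pivot for the whole vector $\beta$ that is locally insensitive to $\beta_{-j}$. Let $L=\log(np)$.

**Algorithm 2 (recursive pivot).** Choose an integer $m_0\le n$ and a constant $\kappa>0$.

1. Block 0 contains the first $m_0$ subjects. If $n_b$ subjects precede block $b$, put $r_b=n-n_b$ and give block $b$ the next $m_b=\min(n_b,\lfloor r_b/2\rfloor)$ subjects. Continue while $m_b\ge m_0$, obtaining blocks $1,\dots,J$.
2. Let $G$ be the set of subjects preceding block $b$, and put $\gamma_b=\kappa\sqrt{n_bL}$. Compute
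$$
\hat\beta_b\in\arg\max_\beta\{\ell_G(\beta)-\gamma_b\|\beta\|_1\},
$$
$$
\hat\omega_b\in\arg\min_w\{\tfrac12w^\top H_G(\hat\beta_b)w-n_bw_j+\gamma_b\|w\|_1\},
$$
and $\hat\sigma_b^2=\hat\omega_b^\top H_G(\hat\beta_b)\hat\omega_b/n_b$. If no minimizer exists or $\hat\sigma_b=0$, use $\hat\omega_b=e_j$ and $\hat\sigma_b=1$.
3. Number the events of blocks $1,\dots,J$ as $k=1,\dots,D$, first by block and then by time. Risk sets are formed within blocks. For $k$ in block $b$, let $v_k(\beta)$ be the variance of $\hat\omega_b^\top X_i$ under $\pi_k(\beta)$. Set
$$
F_k=\max\Big\{r_b\hat\sigma_b^2-\sum_{l\le k,\ l\text{ in block }b}v_l(\hat\beta_b),\ \tfrac14r_b\hat\sigma_b^2\Big\},\qquad h_k=F_k^{-1/2}.
$$
4. Draw one independent $\mathsf N\sim N(0,1)$. Starting from $\zeta_D(\beta)=\mathsf N$, compute backwards
$$
\zeta_{k-1}(\beta)=\Phi^{-1}\Big[\sum_{i\in R_k}\pi_{ki}(\beta)\,\Phi\big\{\zeta_k(\beta)+h_k\hat\omega_b^\top(X_{i_k}-X_i)\big\}\Big].\tag{1}
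$$
Return $Z^{\rm rec}(\beta)=\zeta_0(\beta)$.

The number $F_k$ forecasts the score variance still to come. A poor forecast or a poor Lasso fit can lengthen the interval, but cannot invalidate it.

### 2.4 Confidence intervals

Let $z=\Phi^{-1}(1-\alpha/2)$ and define
$$
\mathrm{CI}^{\rm diag}_j=\{\theta:|Z^{\rm diag}(\theta)|\le z\}.
$$
For $p=1$, define $\mathrm{CI}^{\rm rec}_1$ in the same way from $Z^{\rm rec}$.

For $p>1$, choose a parameter set $\Theta$, such as $\mathbb R^p$ or the set of $s$-sparse vectors. With $\rho_l=\max_iX_{il}-\min_iX_{il}$, put
$$
\mathcal B=\Big\{\beta\in\Theta:\ |U_l(\beta)|\le\rho_l\sqrt{\tfrac n2\log(2np/\alpha)}\ \text{ for all }l\Big\}.
$$
Let $z_n=\Phi^{-1}\{1-(\alpha-\alpha/n)/2\}$. Then $\mathrm{CI}^{\rm rec}_j$ is the convex hull of
$$
\{\beta_j:\ \beta\in\mathcal B,\ |Z^{\rm rec}(\beta)|\le z_n\}.
$$
The intervals may be empty or unbounded in small samples.

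## 3 Theoretical justification

Regularity conditions are needed only for statements about length. For identically distributed subjects, define
$$
\bar x(t)=\frac{E\{Y(t)e^{X^\top\beta^\circ}X\}}{E\{Y(t)e^{X^\top\beta^\circ}\}},\qquad
I=\int_0^\tau E\big[Y(t)e^{X^\top\beta^\circ}\{X-\bar x(t)\}^{\otimes2}\big]\,d\Lambda_0(t).
$$
Put $\omega=I^{-1}e_j$ and $\sigma^2=(I^{-1})_{jj}$. Let $N_i$ count the event of subject $i$ after $A_i$, and let
$$
M_i=N_i-\int Y_ie^{X_i^\top\beta^\circ}d\Lambda_0,\qquad 
\psi_i=\int_0^\tau\omega^\top\{X_i-\bar x(t)\}\,dM_i(t).
$$
These are the efficient influence function $\psi_i$ and the variance bound $\sigma^2$ for the follow-up used in inference (Andersen et al., 1993, Ch. VIII). Write $\bar\psi=n^{-1}\sum_i\psi_i$.

**(C2)** The subjects are independent and identically distributed. For a constant $K$, almost surely $\|X\|_\infty\le K$, $|X^\top\beta^\circ|\le K$ and $P\{Y(t)=1\mid X\}\ge1/K$ for $0<t\le\tau$.

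**(C3)** The smallest eigenvalue of $I$ is at least $1/K$, and $|X^\top\omega|\le K$ almost surely. Both $\beta^\circ$ and $\omega$ have at most $s$ nonzero entries.

For a fixed distribution we take $s=p$, and (C3) then requires only that $I$ be nonsingular.

### 3.1 Exact inference in the classical Cox model

**Theorem 3.1 (Exact coverage and efficiency).** *Assume (C1).*

*(a) For every $n$, $p$ and $m$, the variable $Z^{\rm diag}(\beta_j^\circ)$ is standard normal and independent of $\mathcal S$. The set $\mathrm{CI}^{\rm diag}_j$ is an interval, and*
$$
P(\beta_j^\circ\in\mathrm{CI}_j^{\rm diag}\mid\mathcal S)=1-\alpha .
$$

*(b) Consider a fixed distribution satisfying (C2) and (C3), with integer-valued adjustment covariates. Covariate $j$ need not be discrete. If $m=\lfloor n^{1/3}\rfloor$, the endpoints of $\mathrm{CI}_j^{\rm diag}$ are*
$$
\hat\beta_j\pm z\sigma/\sqrt n+o_P(n^{-1/2}),
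$$
*where $\hat\beta$ is the ordinary partial likelihood estimator.*

*Proof sketch.* Given the earlier diagonals and its own risk sets, a diagonal is a linear exponential family in $\beta$. Conditioning removes $\beta_{-j}$, so the $Z_d(\beta_j^\circ)$ are independent standard normal variables. Every diagonal carries information $m\{I+o_P(1)\}$, so equal weights are optimal whatever the censoring law. A local limit theorem identifies $Z_d$ with the standardized efficient score. Details are in A.1 and A.3.

Some arithmetic restriction on the covariates is unavoidable. Let $\mathcal V\subset\mathbb R^n$ be the span of the adjustment columns of the design. Its *rational hull* $\mathcal V_{\mathbb Q}$ is the smallest subspace that contains $\mathcal V$ and is spanned by rational vectors.

**Theorem 3.2 (Limits of exactness).** *Assume (C1) with $A_i\equiv0$, and fix the design, the censoring times and $\Lambda_0$. Let $\mathrm{CI}$ be any confidence set for $\beta_j$, possibly randomized, with coverage exactly $1-\alpha$ for all $\beta\in\mathbb R^p$. Then $P(\theta\in\mathrm{CI})=1-\alpha$ whenever the log relative risks are $\theta X_{ij}+u_i$ with $u\in\mathcal V_{\mathbb Q}$.*

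*In particular, if the entries of one adjustment column are linearly independent over $\mathbb Q$, then*
$$
P_\beta(\theta\in\mathrm{CI})=1-\alpha\qquad\text{for all }\theta\text{ and all }\beta .
$$

*Proof sketch.* The inclusion probability is an entire function of the log relative risks, periodic in the imaginary directions. Kronecker's theorem extends its constancy from $\mathcal V$ to $\mathcal V_{\mathbb Q}$. Details are in A.4.

Linear independence over $\mathbb Q$ holds almost surely for a sample from a continuous distribution. In that case an exact interval includes every false value as often as the true one.

### 3.2 Extension to continuous covariates and the sparse Cox–Lasso setting

The obstruction disappears if coverage may exceed $1-\alpha$ by a vanishing amount. We now allow $p$, $s$ and the distribution to depend on $n$, with $K$ and $\alpha$ fixed.

**Theorem 3.3 (Finite-sample validity and efficiency in sparse models).** *Assume (C1).*

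*(a) For every $n\ge2$, $p$, $m_0$ and $\kappa$, the variable $Z^{\rm rec}(\beta^\circ)$ is standard normal and independent of $\mathcal S$. If $\beta^\circ\in\Theta$, then*
$$
P(\beta_j^\circ\in\mathrm{CI}^{\rm rec}_j\mid\mathcal S)\ge1-\alpha .
$$
*For $p=1$, the set is an interval and equality holds.*

*(b) Assume also (C2), (C3) and $\eta_n=s\log(np)/\sqrt n\to0$. Take $\Theta=\{\beta:\|\beta\|_0\le s\}$, $m_0\asymp(sL)^2$, and $\kappa$ sufficiently large in terms of $K$. There is a constant $C$ such that, for large $n$ and with probability at least $1-C\eta_n^2$,*
$$
\mathrm{CI}_j^{\rm rec}\subset\Big\{\theta:\ |\theta-\beta_j^\circ-\bar\psi|\le\frac{z\sigma+C\eta_n\log(1/\eta_n)}{\sqrt n}\Big\}.
$$

*(c) If $p=s=1$ in (b), then with probability $1-O(n^{-1}\log^2n)$ both endpoints differ from those of the Wald interval by $O(n^{-1}\log^2n)$.*

*Proof sketch.* Each step of (1) is the probability integral transform of a known normal mixture, so backward induction gives exact normality. After multiplication by the square root of the forecast, the recursion telescopes to the efficient score. Each of the $O\{\log(1/\eta_n)\}$ blocks contributes an error $O(sL)$. Details are in A.1 and A.5.

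The requirement $\eta_n\to0$ is of the order usually imposed for asymptotic validity of debiased intervals. Here it affects only the length.

The selection-conditional coverage studied by Schemet et al. (2026a) follows by averaging parts (a) over the event $\{j\in\widehat M\}\in\mathcal S$.

**Corollary 3.4 (Coverage after selection).** *Assume (C1), and let $\widehat M$ be selected from the snapshot by any rule. Whenever $P(j\in\widehat M)>0$,*
$$
P(\beta_j^\circ\in\mathrm{CI}_j^{\rm diag}\mid j\in\widehat M)=1-\alpha .
$$
*If $\beta^\circ\in\Theta$, the corresponding probability for $\mathrm{CI}_j^{\rm rec}$ is at least $1-\alpha$.*

No signal-strength or selection-consistency condition is needed. One may also run the algorithms on the selected columns only. Parts (a) then hold on the event that $\widehat M$ contains all active variables, because their proofs condition on $\mathcal S$.

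## 4 Discussion

Unknown censoring does not prevent exact and efficient inference in the Cox model. Exact coverage is limited instead by the arithmetic of the adjustment covariates, and guaranteed coverage has no first-order cost even in sparse high-dimensional models.

Condition (C1) excludes censoring that reacts to the events of other subjects, including Type II censoring. It cannot be weakened to allow all such schemes. Suppose an interval agrees asymptotically with the Wald interval at two horizons with different information. Stop the study at the first horizon if the Wald test rejects zero, and continue otherwise. Under $\beta^\circ=0$, the limiting coverage is $P(|Z_1|\le z,|Z_2|\le z)$ for standard normal variables with correlation in $(0,1)$. This is below $1-\alpha$.

Other limitations remain. The intervals depend on the listing of subjects and on auxiliary randomness, and tied event times are excluded. We have not studied small-sample length by simulation. For $p>1$, computing $\mathrm{CI}^{\rm rec}_j$ requires nonconvex optimization, and we claim no polynomial-time algorithm.

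Finally, Corollary 3.4 does not cover selection from the complete follow-up. In that case the intervals with $A_i\equiv0$ still give conditional noncoverage at most $\alpha/P(j\in\widehat M)$, and simultaneous coverage at least $1-\alpha$ when each is computed at level $1-\alpha/p$.

## Supporting Information A: Proofs

### A.1 Finite-sample validity

Let $\mathcal G_0$ be generated by $\mathcal S$ and all censoring times. We use the standard property underlying the partial likelihood.

**Lemma A.1.** *Fix a set $G$ and an integer $k$. Condition on $\mathcal G_0$, the data outside $G$, the times and labels of the first $k-1$ events in $G$, and the time of its $k$th event. If that event exists, then $R_k$ is determined and $i_k$ has law $\pi_k(\beta^\circ)$.*

*Proof.* Given $\mathcal G_0$, the subjects still under observation after their interim times have independent residual lifetimes. On the scale $\Lambda_0$ these are exponential with rates $e^{X_i^\top\beta^\circ}$. Between events, the risk set changes only at $\mathcal G_0$-measurable times. On each intervening interval, apply memorylessness and the independence of the minimum of independent exponentials from its index. Ties have probability zero. ∎

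**Proof of Theorem 3.1(a).** Let $(g,k)$ denote the $k$th event of group $g$, with time $\infty$ if it does not exist. Let $\mathcal F_d$ be generated by

- $\mathcal G_0$ and the $V_{d'}$ with $d'<d$;
- the times and labels of events with $g+k-1<d$;
- the times of events with $g+k-1=d$.

The groups are independent given $\mathcal G_0$, and each contributes at most one event to diagonal $d$. By Lemma A.1, the labels on that diagonal are conditionally independent given $\mathcal F_d$. Their joint probability is proportional to $\exp(S_d^\top\beta^\circ)$ on the product of their risk sets.

Given also $S_{d,-j}$, the sum $S_{dj}$ therefore has the law used in $P^*_{d,\beta_j^\circ}$. Its randomized probability integral transform is uniform. Thus $Z_d(\beta_j^\circ)$ is standard normal given $\mathcal F_d$, and it is $\mathcal F_{d+1}$-measurable. These variables are consequently independent of each other and of $\mathcal G_0$.

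The conditional laws have monotone likelihood ratio in $S^*_{dj}$. Each $Z_d(\theta)$ is therefore continuous and nonincreasing, and the confidence set is an interval. ∎

**Proof of Theorem 3.3(a).** Pad the recursion to $n$ steps by identity maps. Let $\mathcal H_k$ contain $\mathcal G_0$, the data of all blocks completed before event $k$, the earlier times and labels, and the existence, block and time of event $k$. Then $R_k$, $h_k$ and $\hat\omega_b$ are $\mathcal H_k$-measurable. By Lemma A.1, $i_k$ has conditional law $\pi_k(\beta^\circ)$.

We show by backward induction that $\zeta_k(\beta^\circ)$ is standard normal and independent of $(\mathcal H_k,i_k)$. This is clear for $k=n$, and identity steps preserve it. If it holds at an event $k$, then given $\mathcal H_k$ the variable $\zeta_k(\beta^\circ)+h_k\hat\omega_b^\top X_{i_k}$ has the continuous distribution function
$$
y\mapsto\sum_i\pi_{ki}(\beta^\circ)\Phi(y-h_k\hat\omega_b^\top X_i).
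$$
Equation (1) applies this function and then $\Phi^{-1}$. Hence $\zeta_{k-1}(\beta^\circ)$ is standard normal and independent of $\mathcal H_k$, which contains $(\mathcal H_{k-1},i_{k-1})$. The last step gives independence from $\mathcal S$.

By Lemma A.1 for the whole sample, $U_l(\beta^\circ)$ is a sum of at most $n$ martingale differences, each with conditional range at most $\rho_l$. The Azuma–Hoeffding inequality gives $P(\beta^\circ\notin\mathcal B\mid\mathcal S)\le\alpha/n$. Adding $P(|Z^{\rm rec}(\beta^\circ)|>z_n\mid\mathcal S)=\alpha-\alpha/n$ proves the coverage bound.

If $p=1$, then $\hat\omega_b>0$. The right side of (1) is increasing in $\zeta_k$. For fixed $\zeta_k$ it is nonincreasing in $\beta$, by monotone likelihood ratio. Thus $Z^{\rm rec}$ is continuous and nonincreasing, and its inversion gives an exact interval. ∎

### A.2 Auxiliary estimates

Assume (C1)–(C3), and let $G$ be a fixed set of $m\ge c(sL)^2$ subjects. Then $s\sqrt{L/m}\to0$. Constants $c,C$ may change between occurrences, and $n$ is taken large. Write $U^\circ=U_G(\beta^\circ)$, $H^\circ=H_G(\beta^\circ)$, $\Delta=\beta-\beta^\circ$ and $\|u\|_H^2=u^\top Hu$. The arguments here follow standard Cox–Lasso theory (Huang et al., 2013; Fang et al., 2017).

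**Lemma A.2.** *With probability at least $1-n^{-2}$, each of*
$$
\|U^\circ\|_\infty,\quad|\omega^\top U^\circ|,\quad\|H^\circ-mI\|_{\max},\quad\|H^\circ\omega-me_j\|_\infty,\quad|\omega^\top H^\circ\omega-m\sigma^2|
$$
*is at most $C\sqrt{mL}$, and $|\omega^\top U^\circ-\sum_{i\in G}\psi_i|\le CL$.*

*Proof.* The conditions bound $\Lambda_0(\tau)$ and $|\psi_i|$, and give $K^{-2}\le\sigma^2\le K$. Treat $\omega^\top X$ as an additional bounded covariate. The two score bounds follow from Azuma–Hoeffding.

The process $Y$ is a difference of two monotone indicators. For bounded $f$, symmetrization and the maximal inequality for partial sums bound the expectation of
$$
\sup_t\Big|\sum_{i\in G}\big[Y_i(t)f(X_i)-E\{Y(t)f(X)\}\big]\Big|\tag{2}
$$
by $C\sqrt m$. By bounded differences, (2) is at most $C\sqrt{mL}$ except with probability $(np)^{-5}$.

Apply this to $e^{X^\top\beta^\circ}$ times every monomial of degree at most two. By (C2), the risk-set means $\bar X(t)$ and covariances are then uniformly within $C\sqrt{L/m}$ of their population versions $\bar x(t)$ and $\bar v(t)$. Since $I=E\int\bar v\,dN$, Hoeffding's inequality gives the three information bounds.

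Finally,
$$
\omega^\top U^\circ-\sum_{i\in G}\psi_i=\sum_{i\in G}\int\omega^\top(\bar x-\bar X)\,dM_i .
$$
Replace the predictable integrand by zero wherever its modulus exceeds $C\sqrt{L/m}$. This changes nothing on the preceding event. The resulting martingale has bounded jumps and predictable variation at most $CL$. Bernstein's inequality gives the last bound. ∎

Define
$$
\mathcal N_m=\{u:\ \|u\|_1\le C_0s\sqrt{L/m},\ \ \|u\|_I^2\le C_0sL/m\},
$$
where $C_0$ is a sufficiently large constant.

**Lemma A.3.** *On the event of Lemma A.2, the following hold.*

*(a) Uniformly over $\Delta\in\mathcal N_m$ and $w-\omega\in\mathcal N_m$,*
$$
w^\top U_G(\beta)=\sum_{i\in G}\psi_i-m\Delta_j+O(sL),\qquad w^\top H_G(\beta)w=m\sigma^2+O(\sqrt{msL}).
$$

*(b) If $\Delta\in\mathcal N_{m'}$ with $m'\ge m$, then $\sum_k\|\pi_k(\beta)-\pi_k(\beta^\circ)\|_1\le Cm\sqrt{sL/m'}$.*

*(c) If $\|U_G(\beta)\|_\infty\le C\sqrt{mL}$ and $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, then $\Delta\in\mathcal N_m$.*

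*(d) The estimates in step 2 of Algorithm 2, computed from $G$, satisfy $\hat\beta-\beta^\circ\in\mathcal N_m$ and $\hat\omega-\omega\in\mathcal N_m$.*

*Proof.* The ratios $\pi_{ki}(\beta)/\pi_{ki}(\beta^\circ)$ lie between $e^{\mp2K\|\Delta\|_1}$. Hence
$$
e^{-2K\|\Delta\|_1}H^\circ\preceq H_G(\beta)\preceq e^{2K\|\Delta\|_1}H^\circ.\tag{3}
$$
The derivative of a risk-set covariance is a third central moment. If $\|\Delta\|_1\le1$ and $\max_i|X_i^\top w|\le C$, Cauchy–Schwarz and (3) therefore give
$$
|u^\top\{H_G(\beta)-H^\circ\}w|\le C\|u\|_{H^\circ}\|\Delta\|_{H^\circ}.\tag{4}
$$
Lemma A.2 also gives
$$
\big|\|u\|_{H^\circ}^2-m\|u\|_I^2\big|\le C\sqrt{mL}\,\|u\|_1^2.\tag{5}
$$
In particular, $\|u\|^2_{H^\circ}\le CmsL/m'$ for $u\in\mathcal N_{m'}$.

(a) Put $u=w-\omega$ and $\bar H=\int_0^1H_G(\beta^\circ+t\Delta)\,dt$. Then
$$
w^\top U_G(\beta)=\omega^\top U^\circ-m\Delta_j+u^\top U^\circ-u^\top\bar H\Delta-\omega^\top(\bar H-H^\circ)\Delta-(H^\circ\omega-me_j)^\top\Delta .
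$$
The last four terms are $O(sL)$ by Lemma A.2 and (3)–(5). The second expansion follows from (4), $\|\omega\|^2_{H^\circ}=m\sigma^2+O(\sqrt{mL})$ and $\|u\|_{H^\circ}^2\le CsL$.

(b) Differentiating $\pi_k(\beta^\circ+t\Delta)$ bounds the $k$th term by $C$ times the standard deviation of $X_i^\top\Delta$ under $\pi_k(\beta^\circ)$. The sum is at most $C\sqrt m\|\Delta\|_{H^\circ}$.

(c) By (3) and $\int_0^1e^{-at}dt\ge1/(1+a)$,
$$
\|\Delta\|_{H^\circ}^2\le(1+2K\|\Delta\|_1)\,\Delta^\top\{U^\circ-U_G(\beta)\}.\tag{6}
$$
With (5), this gives $\|\Delta\|_I^2\le C\sqrt{L/m}\,(\|\Delta\|_1+\|\Delta\|_1^2)$. Since $\|\Delta\|_1^2\le16Ks\|\Delta\|_I^2$, the quadratic term can be absorbed on the left. The claim follows.

(d) Choose $\kappa$ so that $\gamma=\kappa\sqrt{mL}$ is at least twice the bound $C\sqrt{mL}$ in Lemma A.2. Lasso optimality gives $\|U_G(\hat\beta)\|_\infty\le\gamma$. With concavity, it also shows that the $\ell_1$ error off the true support is at most three times that on it. Thus (c) applies.

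Write $\hat H=H_G(\hat\beta)$, let $q$ be the objective defining $\hat\omega$, and let $O$ be the support of $\omega$. By Lemma A.2, (3) and (4),
$$
q(\omega+u)-q(\omega)\ge\tfrac12\|u\|_{\hat H}^2-C\sqrt{sL}\,\|u\|_{\hat H}+\tfrac\gamma2\|u\|_1-2\gamma\|u_O\|_1 .
$$
By (3) and (5),
$$
\|u_O\|_1\le\sqrt{Ks}\,\|u\|_I\le C\sqrt{s/m}\,\|u\|_{\hat H}+o(1)\|u\|_1 .
$$
Consequently $q(\omega+u)-q(\omega)\ge\frac14\|u\|_{\hat H}^2+\frac\gamma4\|u\|_1-CsL$. A minimizer therefore exists, and its error satisfies $\|u\|_{\hat H}^2+\gamma\|u\|_1\le CsL$. Equations (3) and (5) complete the proof. ∎

For fixed $p$, inequality (6) shows that the score points inward on a small sphere around $\beta^\circ$, so the unpenalized estimator exists. Parts (c) and (a), with (3), give
$$
\hat\beta_j-\beta_j^\circ=\bar\psi+O(L/n),\qquad \{H(\hat\beta)^{-1}\}_{jj}^{1/2}=\sigma/\sqrt n+O(\sqrt L/n)\tag{7}
$$
with probability at least $1-n^{-2}$.

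### A.3 Proof of Theorem 3.1(b)

Let $\mathcal A$ be the finite support of the adjustment vector. Since $I$ is nonsingular, the differences of points in $\mathcal A$ generate a lattice of rank $p-1$. An affine change of the adjustment coordinates affects neither the procedure nor $\sigma$. We may therefore assume that this lattice is $\mathbb Z^{p-1}$ and contains $\mathcal A$.

*(i) Risk sets on one diagonal.* Let $\mathcal R$ denote its risk sets, and put
$$
\tilde U_d=S_d-E(S_d\mid\mathcal R),\qquad \tilde H_d=\operatorname{Var}(S_d\mid\mathcal R).
$$
Call a risk set *balanced* if every value in $\mathcal A$ has probability at least $c$ under $\pi_k(\beta^\circ)$.

In one group, $H_G(\beta^\circ)/m\to I$ in probability and in mean. By (2) and (C2), with probability tending to one the group has at least $cm$ events and all its risk sets are balanced.

A sum of bounded event-wise quantities along a diagonal has the same expectation as the corresponding sum within one group. Its terms come from independent groups, so its variance is $O(m)$. Hence $\tilde H_d/m\to_PI$. With probability tending to one, the diagonal also contains at least $cm$ balanced risk sets.

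*(ii) A conditional limit theorem.* We use the inversion method of Bartlett (1938). Fix any sequence of risk sets with the two properties in (i). Let $\chi(u,v)$ be the characteristic function of $(\tilde U_{dj},\tilde U_{d,-j})$. By Lindeberg's theorem, $\chi(u/\sqrt m,v/\sqrt m)$ converges to the characteristic function of $N(0,I)$.

The squared modulus of one factor of $\chi(w)$ is $E\cos\{w^\top(X-X')\}$, where $X,X'$ are independent draws from the risk set. We have
$$
1-\cos(a+b)\ge\tfrac12(1-\cos a)-\tfrac12b^2 .
$$
Because the differences in $\mathcal A$ generate $\mathbb Z^{p-1}$, we also have
$$
\sum_{a,a'\in\mathcal A}\big[1-\cos\{v^\top(a-a')\}\big]\ge c\|v\|_2^2,\qquad v\in[-\pi,\pi]^{p-1}.
$$
Multiplying over the balanced risk sets gives $|\chi(u/\sqrt m,v)|\le\exp(Cu^2-cm\|v\|_2^2)$ on this cube.

For $y$ in the translated lattice supporting $\tilde U_{d,-j}$, Fourier inversion yields
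$$
m^{(p-1)/2}E\big[e^{iu\tilde U_{dj}/\sqrt m}\,1\{\tilde U_{d,-j}=y\}\mid\mathcal R\big]
=\int_{\sqrt m[-\pi,\pi]^{p-1}}\chi\Big(\frac u{\sqrt m},\frac v{\sqrt m}\Big)e^{-iv^\top y/\sqrt m}\frac{dv}{(2\pi)^{p-1}} .
$$
By dominated convergence, this differs from the corresponding Gaussian integral by $o(1)$, uniformly in $y$. Divide by the same identity at $u=0$. The conditional law of $\tilde U_{dj}/\sqrt m$ then approaches the Gaussian conditional law, uniformly for bounded $y/\sqrt m$. The distribution functions converge uniformly by Pólya's theorem.

For $\Gamma\sim N(0,I)$, the standardized residual of $\Gamma_j$ given $\Gamma_{-j}$ is $\omega^\top\Gamma/\sigma$. Since $\tilde U_d/\sqrt m$ is tight,
$$
\epsilon_d:=Z_d(\beta_j^\circ)-\frac{\omega^\top\tilde U_d}{\sigma\sqrt m}\to_P0 .
$$
For $p=1$, Lindeberg's theorem gives this directly.

*(iii) Summation.* Both terms in $\epsilon_d$ have bounded fourth moments, so $E\epsilon_d^2\to0$. The $\epsilon_d$ are identically distributed martingale differences. Therefore $(Q-m+1)^{-1/2}\sum_d\epsilon_d\to0$ in $L^2$.

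The sum $\sum_d\tilde U_d$ differs from the sum of the group scores by at most $m^2$ bounded orthogonal terms. This difference is $O_P(m)=o_P(\sqrt n)$. The group errors $\omega^\top U_G(\beta^\circ)-\sum_{i\in G}\psi_i$ are independent and centred. By Lemma A.2 their second moments are $O(L^2)=o(m)$. Since $m(Q-m+1)/n\to1$, equation (7) gives
$$
Z^{\rm diag}(\beta_j^\circ)=\sqrt n\,\bar\psi/\sigma+o_P(1)=\sqrt n(\hat\beta_j-\beta_j^\circ)/\sigma+o_P(1).\tag{8}
$$

*(iv) Inversion.* Replace the true parameter by $\beta^\circ+te_j/\sqrt n$, keeping $\Lambda_0$ and the law of $(X,A,C)$ fixed. The conditions hold with a slightly larger $K$, and the information converges to $I$. Steps (i)–(iii) thus give (8) at this parameter, under its own law.

These laws and the original law are mutually contiguous, being local alternatives in a regular parametric submodel. Hence, under $\beta^\circ$,
$$
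Z^{\rm diag}(\beta_j^\circ+t/\sqrt n)=\{\sqrt n(\hat\beta_j-\beta_j^\circ)-t\}/\sigma+o_P(1)
$$
for every $t$. Monotonicity makes the convergence uniform on compact sets and gives the stated endpoints. ∎

### A.4 Proof of Theorem 3.2

Fix $\theta$. With log relative risks $\lambda_i=\theta X_{ij}+u_i$, the data have density
$$
\prod_i\exp\{\delta_i\lambda_i-e^{\lambda_i}\Lambda_0(W_i)\}
$$
with respect to a finite product measure. Its $i$th factor is $d\Lambda_0$ on the event times in $[0,C_i]$, plus a unit mass for censoring at $C_i$.

Since $\Lambda_0(\tau)<\infty$, the function $f(u)=P_u(\theta\in\mathrm{CI})-(1-\alpha)$ extends to an entire function on $\mathbb C^n$. It has period $2\pi i$ in every coordinate. It vanishes on $\mathcal V$ by assumption, and hence on $i\mathcal V$ by the identity theorem.

By Kronecker's theorem, the closure of $\mathcal V+2\pi\mathbb Z^n$ is $\mathcal V_{\mathbb Q}+2\pi\mathbb Z^n$. Continuity and periodicity imply that $f$ vanishes on $i\mathcal V_{\mathbb Q}$. The identity theorem now gives $f=0$ on $\mathcal V_{\mathbb Q}$.

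If a column has rationally independent entries, no nonzero rational vector is orthogonal to $\mathcal V$. Then $\mathcal V_{\mathbb Q}=\mathbb R^n$, which proves the last assertion. ∎

### A.5 Proof of Theorem 3.3(b) and (c)

**Lemma A.4.** *Let $|a_i|\le C$, let $\pi$ be a probability vector, and put $\Psi_\pi(u)=\Phi^{-1}\{\sum_i\pi_i\Phi(u+ha_i)\}$ with $h>0$. Then $\Psi_\pi$ is 1-Lipschitz. Let $\xi$ and $v$ be the mean and variance of $a_i$ under $\pi$. If $h(1+|u|)\le1$, then*
$$
\Psi_\pi(u)=u+h\xi-\tfrac12h^2vu+O\{h^3(1+u^2)\},\qquad|\Psi_\pi(u)-\Psi_{\pi'}(u)|\le Ch\|\pi-\pi'\|_1 .
$$

*Proof.* The derivative is $\sum_i\pi_i\phi(u+ha_i)/\phi\{\Psi_\pi(u)\}$. It is at most one by concavity of $\phi\circ\Phi^{-1}$.

Write $\Psi_\pi(u)=u+t$, so that $|t|\le Ch$. On $[u-Ch,u+Ch]$, the density is within constant factors of $\phi(u)$. Expanding both sides of $\Phi(u+t)=\sum_i\pi_i\Phi(u+ha_i)$ gives
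$$
t=h\xi+\tfrac12u(t^2-h^2\xi^2-h^2v)+O\{h^3(1+u^2)\}.
$$
Thus $t-h\xi=O\{h^2(1+|u|)\}$ and $t^2-h^2\xi^2=O\{h^3(1+|u|)\}$, which proves the expansion. The last bound follows from $|\Phi(u+ha_i)-\Phi(u)|\le Ch\phi(u)$ and the mean value theorem. ∎

*(i) The good event.* Put $\ell_n=\log(1/\eta_n)$. At each block, either $n_b$ doubles or $r_b$ is multiplied by at most $2/3$. Therefore
$$
J\le C\ell_n,\qquad\sum_b\sqrt{m_b}\le C\sqrt n,\qquad m_b\le\min(n_b,r_{b+1}),\qquad r_{J+1}<2m_0 .
$$
We work on the event that Lemma A.2 holds for every block, for every union of preceding blocks and for the whole sample, and that $\max_k|\zeta_k(\beta^\circ)|\le2\sqrt L$. Each padded variable $\zeta_k(\beta^\circ)$ is standard normal by A.1. The event therefore has probability at least $1-C/n$. All bounds below are uniform over $\Delta\in\mathcal N_n$.

Write $\hat v_k=v_k(\hat\beta_b)$, and let $\sum^{(b)}$ denote summation over the events of block $b$. Lemma A.3 gives $\max_i|X_i^\top\hat\omega_b|\le C$ and
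$$
\hat\sigma_b^2=\sigma^2+O(\sqrt{sL/m_b}),\qquad
{\sum}^{(b)}\hat v_k=m_b\sigma^2+O(\sqrt{m_bsL}),\qquad
{\sum}^{(b)}|\hat v_k-v_k(\beta)|=O(\sqrt{m_bsL}).\tag{9}
$$
Since $m_b\le r_b/2$, the first term in the maximum defining $F_k$ is the larger one, and $h_k\asymp r_b^{-1/2}$.

*(ii) Size of the recursion.* Apply the Lipschitz property in Lemma A.4, and then its last bound at $u=\zeta_k(\beta^\circ)$. With Lemma A.3(b), this gives
$$
\max_k|\zeta_k(\beta)-\zeta_k(\beta^\circ)|\le C\sum_kh_k\|\pi_k(\beta)-\pi_k(\beta^\circ)\|_1
\le C\sum_b\frac{m_b}{\sqrt{r_b}}\sqrt{\frac{sL}n}\le C\sqrt{sL}.
$$
Thus $|\zeta_k(\beta)|\le C\sqrt{sL}$, and $h_k(1+|\zeta_k(\beta)|)\to0$ uniformly in $k$.

*(iii) Telescoping.* Suppress the argument $\beta$, and let $\xi_k=\hat\omega_b^\top(X_{i_k}-\sum_i\pi_{ki}X_i)$. Multiply the expansion in Lemma A.4 by
$$
\sqrt{F_k+\hat v_k}=h_k^{-1}\{1+\tfrac12h_k^2\hat v_k+O(h_k^4)\}.
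$$
The result is
$$
\sqrt{F_k+\hat v_k}\,\zeta_{k-1}=\sqrt{F_k}\,\zeta_k+\xi_k+\tfrac12h_k(\hat v_k-v_k)\zeta_k+O\{h_k^2(1+\zeta_k^2)\}.
$$
Within a block, $F_k+\hat v_k$ equals $F_{k-1}$, or $r_b\hat\sigma_b^2$ at the first event. Let $\zeta^{(b)}$ be the value after blocks $J,\dots,b$ have been processed, with $\zeta^{(J+1)}=\mathsf N$. Let $U_b$ be the score of block $b$. Summing over the block and using (9) gives
$$
\sqrt{r_b}\,\zeta^{(b)}=\Big(r_b-\hat\sigma_b^{-2}{\sum}^{(b)}\hat v_k\Big)^{1/2}\zeta^{(b+1)}+\frac{\hat\omega_b^\top U_b(\beta)}{\hat\sigma_b}+O(sL).
$$
By (9), the square root on the right is $\sqrt{r_{b+1}}+O(\sqrt{sL})$. Lemmas A.2 and A.3(a) give $|\hat\omega_b^\top U_b(\beta)|\le C\sqrt{m_bsL}$. We may therefore replace this square root by $\sqrt{r_{b+1}}$, and $\hat\sigma_b$ by $\sigma$, at cost $O(sL)$.

Now apply Lemma A.3(a) and sum over the blocks. If $G'$ is the union of blocks $1,\dots,J$, then
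$$
\sigma\sqrt{r_1}\,Z^{\rm rec}(\beta)=\sum_{i\in G'}\psi_i-|G'|\Delta_j+\sigma\sqrt{r_{J+1}}\,\mathsf N+O(sL\ell_n).\tag{10}
$$

*(iv) Inversion.* At most $3m_0$ subjects lie outside $G'$. By Gaussian and Hoeffding tail bounds, with probability at least $1-C\eta_n^2$,
$$
|\mathsf N|\le C\sqrt{\ell_n},\qquad\Big|\sum_{i\notin G'}\psi_i\Big|\le C\sqrt{m_0\ell_n},\qquad|\bar\psi|\le C\sqrt{\ell_n/n}.
$$
Since $m_0\asymp n\eta_n^2$, equation (10) shows that whenever $\Delta\in\mathcal N_n$ and $|Z^{\rm rec}(\beta)|\le z_n$,
$$
\Delta_j=\bar\psi-\sigma Z^{\rm rec}(\beta)/\sqrt n+O(\eta_n\ell_n/\sqrt n).\tag{11}
$$
For $\beta\in\mathcal B$, the vector $\Delta$ is $2s$-sparse and lies in $\mathcal N_n$ by Lemma A.3(c). As $z_n=z+O(1/n)$, this proves (b) for $p>1$.

For $p=1$, evaluate (10) at $\Delta=\pm C_1\sqrt{L/n}$, with $C_1$ large and $C_0$ enlarged accordingly. The pivot exceeds $z$ at the left point and is below $-z$ at the right point. By continuity and monotonicity, the confidence interval lies between these points, and its endpoints solve $Z^{\rm rec}=\pm z$. Equation (11) gives (b), and comparison with (7) gives (c). ∎
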